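# One Marginal Bridge for Both Forward and Inverse Problems in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

A stochastic interpolant between paired data yields two kinds of sampler. The conditional bridge draws from the correct conditional law, but needs one model per direction. The marginal bridge serves both directions with one model, but in general it only reproduces the marginals. We ask when the marginal bridge can be made exact by changing how source and target are each represented in the Hilbert space.

For square-integrable representations in the Cameron–Martin space of the noise, this is possible if and only if the centred pointwise mutual information of the data is a trace-class kernel. Outside that space there is no obstruction. We construct one pair of lossless random encoders, arbitrarily close to the identity on a given compact set, that makes the marginal bridge exact in both directions for **every** joint law. Both SDEs have pathwise unique strong solutions, and their finite-dimensional truncations converge.

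# Chapter 1: Introduction

## 1.1 Motivation and Overview

Yu (2025) develops stochastic interpolants on a Hilbert space $H$, with well-posedness results for data in the Cameron–Martin space $H_C$ of the noise. That thesis distinguishes a *marginal bridge*, whose drift sees only the current state, from a *conditional bridge*, whose drift also sees the starting point. Its Section 3.6 remarks that one marginal model can be used for both the forward and the inverse task. It reports little loss of accuracy, although nothing guarantees correct conditional samples.

In finite dimensions, such a guarantee holds only when the data coupling happens to be a Schrödinger bridge (De Bortoli et al., 2023). A Hilbert space, however, leaves a great deal of room in how data are represented. This suggests a question that, to our knowledge, has not been posed.

> Given a joint law of $(u_0,u_1)$, can we encode $u_0$ and $u_1$ in $H$, separately and losslessly, so that a single well-posed marginal bridge samples both conditional laws exactly?

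The encodings must be separate because only one of the two variables is available at sampling time. The answer depends on where they are allowed to live.

| Encodings | Joint laws that can be made exact |
|---|---|
| Square-integrable, in a finite-dimensional subspace of $H_C$ | Finite-rank interaction operator |
| Square-integrable in $H_C$ | Trace-class interaction operator |
| Compactly supported in $H$ | All, with the same encoders |

## 1.2 Contributions

1. We characterise the joint laws that admit an exact Cameron–Martin encoding, and identify the least energy required as twice a nuclear norm (Theorem 5).
2. We construct encoders that are exact for all joint laws simultaneously (Theorem 7). This is our main result.
3. We prove that the resulting samplers are limits of their finite-dimensional truncations under the same noise (Theorem 8).
4. We show that randomised encoders are necessary (Proposition 6), and give a sharp criterion for Bayesian inverse problems (Corollary 9).

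## 1.3 Outline

Chapter 2 fixes notation and reviews earlier work. Chapter 3 states the results and explains their proofs. Chapter 4 discusses forward and inverse problems. Complete proofs are in Appendix A.

# Chapter 2: Background and Preliminaries

## 2.1 Mathematical Preliminaries

**Coordinates.** Let $H$ be a real, separable, infinite-dimensional Hilbert space. Let $C$ be an injective trace-class covariance operator with eigenpairs $(\lambda_j,e_j)$. We use the coordinates $v_j=\lambda_j^{-1/2}\langle v,e_j\rangle_H$, so that $\|v\|_H^2=\sum_j\lambda_jv_j^2$.

In these coordinates $H_C$ is $\ell^2$, whose norm and inner product we write as $|\cdot|$ and $\langle\cdot,\cdot\rangle$. A $C$-Wiener process is a sequence of independent standard Brownian motions. We write $\mathbf 1_j$ for the $j$-th coordinate vector and $P_k$ for the projection onto the first $k$ coordinates.

**Gaussian shifts.** For $h\in H_C$, the series $\langle h,v\rangle=\sum_jh_jv_j$ converges for $\mathrm N(0,sC)$-almost every $v$. The density of $\mathrm N(h,sC)$ with respect to $\mathrm N(0,sC)$ is $\exp(\langle h,v\rangle/s-|h|^2/2s)$. For $h\notin H_C$ the two measures are singular.

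We write $\mathcal L$ for law, $\mathrm{KL}$ for relative entropy and $I$ for mutual information.

## 2.2 Marginal and Conditional Bridges

Let $(\xi_0,\xi_1)\sim\mu$ be an integrable pair in $H\times H$, with marginals $\mu_0,\mu_1$. We use the Brownian schedule
$$x_t=(1-t)\xi_0+t\xi_1+\sqrt{t(1-t)}\,z,$$
where $z\sim\mathrm N(0,C)$ is independent of the pair, and the diffusion parameter $\varepsilon=\frac12$. Rescaling $C$ covers $\gamma(t)=\sqrt{bt(1-t)}$ with $\varepsilon=b/2$. The marginal bridge SDE (MB-SDE) is
$$dX_t=\frac{\mathbb E[\xi_1\mid x_t=X_t]-X_t}{1-t}\,dt+d\widetilde W_t,\qquad X_0\sim\mu_0,\tag{2.1}$$
with $\widetilde W$ a $C$-Wiener process. The conditional bridge SDE (CB-SDE) also conditions on $\xi_0=X_0$. The backward equations are obtained by exchanging $\xi_0$ and $\xi_1$. Both marginal drifts are combinations of the same two fields, $\mathbb E[\dot x_t\mid x_t]$ and $\mathbb E[z\mid x_t]$, which is why one model serves both directions.

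We work in the variables $s=t/(1-t)$ and $V_s=(1+s)X_t$. Let $B$ be a $C$-Wiener process independent of the pair, and set
$$Y_s=\xi_0+s\xi_1+B_s,\qquad \nu_s=\mathcal L(Y_s).$$
Choose jointly Borel versions of
$$m(s,v)=\mathbb E[\xi_1\mid Y_s=v],\qquad m^c(s,x,v)=\mathbb E[\xi_1\mid \xi_0=x,\ Y_s=v].$$
Since $(\xi_0,\xi_1,Y_s)$ has the law of $(\xi_0,\xi_1,(1+s)x_t)$, Equation (2.1) becomes
$$dV_s=m(s,V_s)\,ds+dW_s,\qquad V_0\sim\mu_0,\quad s\in[0,\infty),\tag{2.2}$$
for another $C$-Wiener process $W$. The output is $X_1=\lim_{s\to\infty}V_s/s$. The CB-SDE has drift $m^c(s,V_0,V_s)$.

## 2.3 Related Works

**Bridges with coupled data.** Stochastic interpolants with couplings are due to Albergo et al. (2023), and their Hilbert-space form to Yu (2025) and Yu et al. (2026). In $\mathbb R^d$, under regularity assumptions, De Bortoli et al. (2023) show that the marginal bridge preserves only the Schrödinger coupling. They repair this by giving the source to the drift. Han (2026) characterises equality of the two drifts in $\mathbb R^d$. Our Proposition 4 is the Cameron–Martin version of these facts, and its proof adapts the entropy argument of Shi et al. (2023) and Peluchetti (2023). Zhang and Zheng (2027) study the different question of whether the marginal fields identify the coupling.

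**Markov mixtures of bridges.** Their factorisation theory goes back to Jamison (1974). Föllmer and Gantert (1997) studied it for infinite-dimensional Brownian motion, where the finite-dimensional equivalences can break down. The Markov property alone is easy to obtain there. Theorem 7 obtains it for arbitrary data together with well-posed dynamics in both directions.

**Bilinear interactions.** Writing pointwise mutual information as an inner product of embeddings is a familiar idea (Levy and Goldberg, 2014). Georgakis and Panaretos (2027) determine which Gaussian correlations on a Hilbert space are induced by bounded bilinear interactions.

**Codes with a threshold.** A spike at one of $N$ unknown positions becomes detectable in standard Gaussian noise at height $\sqrt{2\log N}$. We borrow this classical threshold, which underlies orthogonal signalling (Gallager, 1968) and the random energy model (Derrida, 1981). Hiding a message by randomising its codeword is the idea of the wiretap channel (Wyner, 1975). Chu et al. (2017) observed that translation networks can store their input in imperceptible high frequencies.

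# Chapter 3: Construction and Well-Posedness

## 3.1 Framework

The drift $m(s,\cdot)$ is defined only $\nu_s$-almost everywhere. We therefore consider solutions that do not depend on the choice of version.

**Definition 1.** A weak solution of (2.2) is *admissible* if $\mathcal L(V_s)\le c\,\nu_s$ for some constant $c$ and all $s$. The coupling $\mu$ is *forward exact* if:

1. an admissible solution exists and is unique in law;
2. this solution has marginals $\nu_s$, its output $X_1$ exists almost surely, and $(V_0,X_1)\sim\mu$.

The coupling is *exact* if, in addition, the law of $(\xi_1,\xi_0)$ is forward exact.

The data are a pair $(u_0,u_1)\sim\pi$ in $H\times H$, with marginals $\pi_0,\pi_1$. No moments are assumed. This covers data in any standard Borel spaces, since these embed in $H$.

**Definition 2.** An *encoder* is a Borel map $\mathsf E:H\times[0,1]\to H$ for which some Borel map $\mathsf D$ satisfies $\mathsf D(\mathsf E(u,\omega))=u$ for all $u,\omega$. An *encoding* of $\pi$ is a pair $\xi_i=\mathsf E_i(u_i,\omega_i)$, where the seeds $\omega_0,\omega_1$ are uniform and independent of each other and of the data. It is *exact* if its law is exact.

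With an exact encoding, we sample $u_1$ given $u_0$ by encoding, running the marginal bridge and decoding. Running the same model backwards samples $u_0$ given $u_1$. The following standard observation is our starting point.

**Lemma 3.** *The process $Y$ solves the CB-SDE in its own filtration. If $\xi_0$ and $\xi_1$ are conditionally independent given $Y_s$ for every $s>0$, then $Y$ is also an admissible solution of the MB-SDE, with output $\xi_1$.*

*Proof.* See Section A.1. ∎

## 3.2 Encodings in the Cameron–Martin Space

**Proposition 4.** *Suppose $\mathbb E|\xi_0|^2+\mathbb E|\xi_1|^2<\infty$. Then forward exactness and exactness are each equivalent to the existence of real Borel functions $F,G$ with*
$$\mu(dx,dy)=e^{\langle x,y\rangle+F(x)+G(y)}\,\mu_0(dx)\,\mu_1(dy).\tag{3.1}$$

*Proof (sketch).* Bayes' rule identifies (3.1) with conditional independence given $Y_s$. An entropy comparison shows that a correct endpoint law forces the two drifts to agree. Section A.2 gives the details. ∎

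We say that $\pi$ has an *interaction kernel* $k$ if
$$\pi(du,du')=e^{k(u,u')+f(u)+g(u')}\,\pi_0(du)\,\pi_1(du'),\tag{3.2}$$
where $f,g$ are real Borel functions and $k\in L^2(\pi_0\otimes\pi_1)$ has mean zero in each variable. Such a kernel is unique, because a kernel of the form $f(u)+g(u')$ with these zero means vanishes. It is the centred pointwise mutual information. The *interaction operator* $K:L^2(\pi_1)\to L^2(\pi_0)$ is the integral operator with kernel $k$.

**Theorem 5.** *The law $\pi$ has an exact encoding with $\mathbb E|\xi_0|^2+\mathbb E|\xi_1|^2<\infty$ if and only if it has an interaction kernel and $K$ is trace class. In that case, over all exact encodings,*
$$\inf\big(\mathbb E|\xi_0|^2+\mathbb E|\xi_1|^2\big)=2\|K\|_1,$$
*where $\|K\|_1$ is the sum of the singular values. Such an encoding can take values in a finite-dimensional subspace of $H_C$ if and only if $K$ has finite rank.*

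*Proof (sketch).* Averaging (3.1) over the seeds, after taking logarithms and cross-differences, factors $K$ into two Hilbert–Schmidt operators. The singular value decomposition gives the converse. See Section A.3. ∎

For example, let $\pi$ have density proportional to $e^{h(u-u')}$ on a product of two circles, with $h$ continuous. The criterion is absolute convergence of the Fourier series of $h$. Even a continuous positive density can therefore fail it.

## 3.3 Challenges beyond the Cameron–Martin Space

Shifts outside $H_C$ can be detected without error. It is tempting to use them to make both variables readable from $x_t$ at all times. This produces a Markov process, but it destroys the sampler.

**Proposition 6.**

1. *Suppose that $\xi_1$ is a function of $Y_s$ for almost every $s$, but is not a function of $\xi_0$. Then admissible solutions are not unique in law.*
2. *Let $u_0,u_1$ each take two values, with $\pi$ uniform on three of the four pairs. Then no encoding that ignores its seeds is exact.*

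*Proof.* See Section A.4. ∎

We need the target to start out hidden, so that the Wiener process can generate it. It must then become readable by the time the source stops being readable. The same must hold with time reversed.

## 3.4 A Universal Encoding

Fix a compact set $\mathcal D\subset H$ and $\delta>0$. The encoders have three ingredients.

**Coarse part.** Choose $d$ such that $\|u-P_du\|_H\le\delta/2$ on $\mathcal D$. Set $q(u)=P_du$ on $\mathcal D$ and $q(u)=0$ elsewhere. Then $q$ is bounded in $H_C$.

**Digits.** Identify $H$ with $\{0,1\}^{\mathbb N}$ by a Borel isomorphism. Let $c_1(u),c_2(u),\dots$ list the digits of $u$ in a fixed order that repeats every digit position infinitely often. If $u\ne u'$, then $c_n(u)\ne c_n(u')$ for infinitely many $n$.

**Cells.** Put
$$N_n=2^{n^2},\qquad\theta_n=\sqrt{2\log N_n},\qquad a_n=\theta_n+3\sqrt n.$$
For $i,w\in\{0,1\}$ and $n\ge1$, choose disjoint sets $Q^i_{n,w}\subset\{d+1,d+2,\dots\}$ of size $N_n$ on which $a_n\sqrt{\lambda_j}\le2^{-n-1}\delta$. This is possible because $\lambda_j\to0$. We call these sets *cells* of level $n$: source cells if $i=0$, and target cells if $i=1$.

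Use the seed to draw independent positions $J^i_n$, uniform in $Q^i_{n,c_n(u)}$, and define
$$\mathsf E_i(u,\omega)=q(u)+\sum_{n\ge1}a_n\mathbf 1_{J^i_n}.\tag{3.3}$$
The occupied cells determine $u$, so these maps are encoders. Their ranges are relatively compact, and
$$\|\mathsf E_i(u,\omega)-u\|_H\le\delta\qquad\text{for all }u\in\mathcal D\text{ and all }\omega.$$

**Theorem 7.** *For every probability measure $\pi$ on $H\times H$, the encoding (3.3) is exact. Moreover:*

1. *For every $t\in(0,1)$, the variables $\xi_0$ and $\xi_1$ are conditionally independent given $x_t$. The marginal and conditional drifts therefore coincide in each direction.*
2. *The forward and backward MB-SDEs have strong admissible solutions. Pathwise uniqueness holds among all solutions whose marginals are absolutely continuous with respect to those of the interpolant.*

*Proof (sketch).* The spike heights are tuned so that $x_t$ determines $u_0$ for $t\le\frac12$ and determines $u_1$ for $t\ge\frac12$. This gives the first assertion.

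Before $t=\frac12$, the target spikes are below their detection threshold. The forward drift is then $H_C$-valued, and $H_C$-Lipschitz in a random neighbourhood of the noise path that no solution can leave. At $t=\frac12$ a target has been selected. The margin $a_n-\theta_n$ prevents any other target from catching up afterwards. Section A.5 gives the details. ∎

The finite-dimensional truncations select this same solution. Let $X^k$ solve the $k$-dimensional MB-SDE of $(P_k\xi_0,P_k\xi_1)$, started at $P_kX_0$ and driven by $P_k\widetilde W$.

**Theorem 8.** *In the setting of Theorem 7, $\sup_{0\le t\le1}\|X^k_t-X_t\|_H\to0$ in probability. The same holds for the backward equation.*

*Proof (sketch).* Every limit point solves the MB-SDE with the correct marginals, so pathwise uniqueness identifies it. See Section A.6. ∎

The construction has three further consequences.

- Exact couplings are weakly dense among all probability measures on $H\times H$.
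- Exact couplings are not determined by their marginals. The encoders map all couplings of $\pi_0,\pi_1$ injectively to exact couplings of one compactly supported pair $\mu_0,\mu_1$.
- The Cameron–Martin norm in Theorem 5 cannot be weakened by any positive weights $w_j\to0$. Placing the cells far enough out makes $\sum_jw_j(\xi_i)_j^2$ bounded, and Theorem 7 still applies.

# Chapter 4: Forward and Inverse Problems

## 4.1 Noisy and Noiseless Observations

**Corollary 9.** *Let $u_0=\mathcal G(u_1)+\chi$, with $\chi\sim\mathrm N(0,\Gamma)$ independent of $u_1$. Suppose $\mathcal G(u_1)$ is square-integrable in the Cameron–Martin space of $\Gamma$, and let $r_n$ be the eigenvalues of its covariance there. An exact encoding that is square-integrable in $H_C$ exists if and only if $\sum_n\sqrt{r_n}<\infty$. The infimum of its energy is $2\sum_n\sqrt{r_n(1+r_n)}$.*

*Proof.* See Section A.7. ∎

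With finitely many sensors the condition always holds, however nonlinear $\mathcal G$ is. It fails for a Brownian path observed in white noise, where $r_n\asymp n^{-2}$.

A noiseless solution operator $u_1=\mathcal S(u_0)$ with non-constant output never satisfies (3.2). It therefore has no exact square-integrable encoding in $H_C$. Theorem 7 covers all of these cases.

## 4.2 Limitations

Our results concern the Brownian schedule and exact drifts. The cells in (3.3) grow very quickly, and we give no learning guarantee and no rate in Theorem 8. We also do not claim that this mechanism explains the experiments reported by Yu (2025).

# Appendix A: Mathematical Proofs

## A.1 Proof of Lemma 3

For $r\le s$,
$$Y_r-(1-r/s)Y_0-(r/s)Y_s=B_r-(r/s)B_s.$$
This Brownian bridge is independent of $(\xi_0,\xi_1,Y_s)$. Hence $\mathbb E[\xi_1\mid Y_r,\ r\le s]=m^c(s,Y_0,Y_s)$.

The coordinates of $Y_s-Y_0-\int_0^sm^c(r,Y_0,Y_r)\,dr$ are therefore continuous martingales in the filtration of $Y$, with brackets $\delta_{ij}s$. By Lévy's characterisation they form a $C$-Wiener process.

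Under conditional independence, $m^c(s,Y_0,Y_s)=m(s,Y_s)$ almost surely. Finally, $Y_s/s\to\xi_1$ almost surely. ∎

## A.2 Proof of Proposition 4

We use a standard form of Girsanov's theorem (Föllmer, 1985), and recall why it holds in any dimension. Let $R$ be the law of $\xi_0+B$ on $[0,S]$.

**Lemma 10.** *Suppose $dZ_s=b_s(Z)\,ds+dW_s$ and $Z_0\sim\mu_0$, where $b$ is a non-anticipative path functional and $\mathbb E\int_0^S|b_s(Z)|^2ds<\infty$. Then the law of $Z$ on $[0,S]$ is determined by $b$ and $\mu_0$, and*
$$\mathrm{KL}(\mathcal L(Z)\,\|\,R)=\tfrac12\,\mathbb E\int_0^S|b_s(Z)|^2ds.$$

*Proof.* Let $\tau_n$ be the first time that $\int_0^s|b|^2$ reaches $n$, capped at $S$. Let $Z^n$ be $Z$ with its drift switched off at $\tau_n$. By Girsanov's theorem (Da Prato and Zabczyk, 2014, Chapter 10), $\mathcal L(Z^n)$ has $R$-density
$$\exp\Big(\int_0^{\tau_n}\langle b,dZ\rangle-\tfrac12\int_0^{\tau_n}|b|^2ds\Big).$$
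Its relative entropy is $\frac12\mathbb E\int_0^{\tau_n}|b|^2ds$.

Since $\mathbb P(Z^n=Z)\to1$, the law of $Z$ is determined. Lower semicontinuity gives "$\le$" in the formula. Restricting both laws to the path stopped at $\tau_n$ gives "$\ge$". ∎

**Step 1: Sufficiency.** Every admissible solution satisfies $\mathbb E|m(s,V_s)|^2\le c\,\mathbb E|\xi_1|^2$. Lemma 10 therefore gives uniqueness in law.

By Bayes' rule, for $\nu_s$-almost every $v$, the law of $(\xi_0,\xi_1)$ given $Y_s=v$ is proportional to
$$e^{\langle x,v\rangle/s-|x|^2/2s}\;e^{\langle y,v\rangle-s|y|^2/2}\;e^{-\langle x,y\rangle}\,\mu(dx,dy).\tag{A.1}$$
Under (3.1) this is a product measure, so Lemma 3 gives forward exactness. Since (3.1) is symmetric, $\mu$ is exact.

For the converse, assume that $\mu$ is forward exact, and let $V$ be its admissible solution.

**Step 2: The Markov property.** Fix $S>0$. Join the parts of $V$ before and after $S$ conditionally independently given $V_S$. The resulting process has the same marginals.

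For $S\le r<s$, the increment $V_s-V_r-\int_r^sm$ is a function of the path after $S$, and is independent of the path on $[S,r]$. In the joined process it is therefore independent of the whole path on $[0,r]$. The joined process is thus an admissible solution. By uniqueness, the past and future of $V$ are conditionally independent given $V_S$.

**Step 3: An entropy comparison.** For $Z\in\{Y,V\}$, let $b^Z$ be the drift of $Z$, which is $m^c$ for $Y$ and $m$ for $V$. Put $A^Z_S=S^{-1}\int_0^Sb^Z_s\,ds$.

The endpoint law $R_{0,S}$ has density $\exp(\langle x,v\rangle/S-|x|^2/2S)$ with respect to $\mu_0\otimes\mathrm N(0,SC)$. The variable $\langle Z_0,Z_S\rangle$ is integrable, with mean $\mathbb E|\xi_0|^2+S\,\mathbb E\langle Z_0,A_S^Z\rangle$. The chain rule gives
$$\mathrm{KL}(\mathcal L(Z_0,Z_S)\,\|\,R_{0,S})=I(Z_0;Z_S)-\mathbb E\langle Z_0,A_S^Z\rangle+\mathrm{KL}(\nu_S\,\|\,\mathrm N(0,SC))-\frac{\mathbb E|\xi_0|^2}{2S}.$$

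By Lemma 10 and data processing, the left side is at most $\frac12\mathbb E\int_0^S|b^Z|^2ds$. In particular, all terms are finite. Equality holds for $Z=Y$, since $Y$ has the same bridges as $R$.

Now $V_s$ and $Y_s$ have the same law, and $m(s,Y_s)$ is the conditional expectation of $m^c(s,Y_0,Y_s)$ given $Y_s$. Subtracting the two relations gives
$$\begin{aligned}
\tfrac12\,\mathbb E\int_0^S|m^c(s,Y_0,Y_s)-m(s,Y_s)|^2ds
&\le I(Y_0;Y_S)-I(V_0;V_S)\\
&\quad+\mathbb E\langle V_0,A_S^V\rangle-\mathbb E\langle Y_0,A_S^Y\rangle.
\end{aligned}\tag{A.2}$$

**Step 4: The limit $S\to\infty$.** Step 2 and forward exactness give $I(V_0;V_S)\ge I(\xi_0;\xi_1)$, so the latter is finite. On the other hand,
$$I(Y_0;Y_S)\le I(\xi_0;\xi_1)+I(\xi_0;\xi_0+B_S\mid\xi_1)\le I(\xi_0;\xi_1)+\frac{\mathbb E|\xi_0|^2}{2S}.$$

The variables $A_S^Z$ are bounded in $L^2(\Omega;H_C)$ and converge almost surely in $H$ to $\lim_sZ_s/s$. They therefore converge weakly in $L^2(\Omega;H_C)$. Both inner-product terms in (A.2) tend to $\mathbb E\langle\xi_0,\xi_1\rangle$.

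The left side of (A.2) is nonnegative and nondecreasing in $S$, so it vanishes. Thus $Y$ is an admissible solution. By Step 2, $\xi_0$ and $\xi_1$ are conditionally independent given $Y_1$.

For some $v$, the measure (A.1) with $s=1$ is therefore a product. It is equivalent to $\mu$, so its factors are equivalent to $\mu_0$ and $\mu_1$. Rearranging gives (3.1). ∎

## A.3 Proof of Theorem 5

**Step 1: Necessity.** An exact encoding of finite energy satisfies (3.1). Applying the decoders shows that $\pi$ has a positive density $p$ with respect to $\pi_0\otimes\pi_1$. The density of $\mu$ with respect to $\mu_0\otimes\mu_1$ is then $p(\mathsf D_0x,\mathsf D_1y)$.

Take four independent variables $u_0,u_0'\sim\pi_0$ and $u_1,u_1'\sim\pi_1$, and encode them with independent seeds. By (3.1), almost surely,
$$\log\frac{p(u_0,u_1)\,p(u_0',u_1')}{p(u_0,u_1')\,p(u_0',u_1)}=\langle\xi_0-\xi_0',\ \xi_1-\xi_1'\rangle.$$
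Set $\phi(u_0)=\mathbb E[\xi_0\mid u_0]-\mathbb E\xi_0$ and $\psi(u_1)=\mathbb E[\xi_1\mid u_1]-\mathbb E\xi_1$. Averaging over the seeds replaces the right side by $\langle\phi(u_0)-\phi(u_0'),\psi(u_1)-\psi(u_1')\rangle$.

Fixing a typical pair $(u_0',u_1')$ gives (3.2) with $k(u,u')=\langle\phi(u),\psi(u')\rangle$. Thus $K$ is a product of two Hilbert–Schmidt operators, and
$$2\|K\|_1\le2\big(\mathbb E|\phi|^2\,\mathbb E|\psi|^2\big)^{1/2}\le\mathbb E|\xi_0|^2+\mathbb E|\xi_1|^2.$$
If the encoding is finite-dimensional, then $K$ has finite rank.

**Step 2: Sufficiency.** Write the singular value decomposition as $k=\sum_n\kappa_n\phi_n\otimes\psi_n$. Put $\phi=(\sqrt{\kappa_n}\phi_n)_n$ and $\psi=(\sqrt{\kappa_n}\psi_n)_n$, redefined as zero on the null sets where they are not in $\ell^2$.

Take a Borel isomorphism $\iota:H\to[0,1]$ and $\eta>0$, and define, in coordinates,
$$\mathsf E_0(u)=(\eta\,\iota(u),\,0,\,\phi(u)),\qquad\mathsf E_1(u)=(0,\,\eta\,\iota(u),\,\psi(u)).$$
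These maps are lossless and their inner product is $k$, so (3.1) holds. Their energy is at most $2\|K\|_1+2\eta^2$. They use finitely many coordinates when $K$ has finite rank. ∎

## A.4 Proof of Proposition 6

**Part 1.** Here $m(s,Y_s)=\xi_1$ for almost every $s$, so $Y$ solves (2.2) with $W=B$. Choose a Borel set $A$ for which
$$w=1+\tfrac12\big(1_{\{\xi_1\in A\}}-\mathbb P(\xi_1\in A\mid\xi_0)\big)$$
is not almost surely $1$. Under $w\,\mathbb P$, the process $Y$ is still a solution. Its initial law is $\mu_0$ and its marginals are at most $\frac32\nu_s$. Its endpoint law is different from $\mu$.

**Part 2.** Suppose such an encoding is exact, and let $\Delta_i$ be the difference between the two values of $\xi_i$. The law of $Y_s$ is a mixture of three Gaussians.

If $\Delta_1\notin H_C$, two components with different targets are mutually singular for all but at most one $s$. Part 1 then gives a contradiction. Hence $\Delta_1\in H_C$, and by symmetry $\Delta_0\in H_C$.

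Adding constants to $\xi_0$ and $\xi_1$ preserves exactness, so we may assume that both lie in $H_C$. Proposition 4 then gives all four pairs positive mass, a contradiction. ∎

## A.5 Proof of Theorem 7

For a target cell $Q$ of level $n$, let $v_Q$ be the restriction of $v$ to $Q$, and define
$$\Phi_Q(v)=\frac1{a_n}\log\sum_{j\in Q}e^{a_nv_j},\qquad\sigma_Q=\nabla\Phi_Q,\qquad L_Q(s,v)=\frac1{N_n}\sum_{j\in Q}e^{a_nv_j-sa_n^2/2}.$$
The vector $\sigma_Q(v)$ is a probability vector on $Q$, and
$$\nabla\log L_Q=a_n\sigma_Q,\qquad\nabla^2\Phi_Q=a_n\big(\operatorname{diag}\sigma_Q-\sigma_Q\sigma_Q^{\mathsf T}\big).\tag{A.3}$$

Write $Q_n(u)=Q^1_{n,c_n(u)}$, and let $\bar Q_n(u)$ be the other target cell of level $n$. For $s\ge1$, say that $v$ *displays $u$ at time $s$* if, for all large $n$,
$$\Phi_{Q_n(u)}(v)\ge sa_n-\sqrt n\qquad\text{and}\qquad\Phi_{\bar Q_n(u)}(v)\le s\theta_n+1.\tag{A.4}$$
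Since $s\theta_n+1<sa_n-\sqrt n$, at most one point is displayed. Each of its digits is found by comparing the two cells along the levels that repeat that digit. The displayed point is therefore a Borel function of $(s,v)$, defined on a Borel set.

**Lemma 11.** *For each $s\ge1$, almost surely $Y_s$ displays $u_1$.*

*Proof.* In the occupied cell, $\Phi_Q(Y_s)\ge sa_n+B_{s,J_n^1}$. The first inequality in (A.4) thus fails with probability at most $e^{-n/(2s)}$.

In the empty cell, $Y_s$ equals $B_s$. Since $\theta_n\le a_n$,
$$\mathbb E\,e^{\theta_n\Phi_Q(B_s)}\le\sum_{j\in Q}\mathbb E\,e^{\theta_nB_{s,j}}=e^{(1+s)\theta_n^2/2}\le e^{s\theta_n^2}.$$
The second inequality thus fails with probability at most $e^{-\theta_n}$. Both bounds are summable, and Borel–Cantelli applies. ∎

**Lemma 12.** *Let $W$ be a $C$-Wiener process and $S<1$. There are a summable sequence $\epsilon_n$ and an almost surely finite $n_0$ with the following property. If $Q$ is a target cell of level $n\ge n_0$, $s\le S$ and $|v_Q-W_{s,Q}|\le1$, then*
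$$|\log L_Q(s,v)|\le2\epsilon_n,\qquad|\nabla\log L_Q(s,v)|\le\epsilon_n<1,\qquad\|\nabla^2\log L_Q(s,v)\|_{\mathrm{op}}\le\epsilon_n.$$

*Proof.* Choose $p\in(1,2]$ with $pS<1$. The processes $\ell_j(s)=N_n^{-1}e^{a_nW_{s,j}-sa_n^2/2}$, $j\in Q$, are independent martingales with sum $L_Q(s,W_s)$. Since $a_n/\theta_n\to1$, there is $c>0$ such that, for large $n$,
$$\sum_{j\in Q}\mathbb E\,\ell_j(S)^p=\exp\Big(-\frac{p-1}2\big(\theta_n^2-pSa_n^2\big)\Big)\le e^{-cn^2}.$$

For independent centred variables $U_j$ and $1\le p\le2$, we have $\mathbb E|\sum_jU_j|^p\le2\sum_j\mathbb E|U_j|^p$ (von Bahr and Esseen, 1965). Together with Doob's inequality, this gives
$$\mathbb E\sup_{s\le S}|L_Q(s,W_s)-1|^p+\mathbb E\sup_{s\le S}\max_{j\in Q}\ell_j(s)^p\le C_pe^{-cn^2}.$$
Also $|\sigma_Q(W_s)|^2\le\max_j\ell_j(s)/L_Q(s,W_s)$. By Markov's inequality and Borel–Cantelli, there is $\kappa>0$ such that, almost surely for all large $n$,
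$$\sup_{s\le S}\big(|L_Q(s,W_s)-1|+|\sigma_Q(W_s)|\big)\le e^{-\kappa n^2}.$$

Moving $v_Q$ by at most $1$ multiplies each entry of $\sigma_Q$ by at most $e^{2a_n}$. By (A.3), the two derivative bounds hold with $\epsilon_n=a_n^2e^{2a_n-\kappa n^2}$. This sequence is summable because $a_n=O(n)$. Integrating the gradient from $W_s$ to $v$ gives the first bound. ∎

**Step 1: Conditional independence.** Split $Y_s$ into its part $Y'$ on the target cells and the remainder $Y''$. Given $u_1$, the pair $(\xi_1,Y')$ depends only on $\omega_1$ and the noise in the target cells. It is therefore conditionally independent of $(\xi_0,Y'')$.

Hence $\xi_0$ and $\xi_1$ are conditionally independent given $(u_1,Y_s)$. For $s\ge1$, Lemma 11 allows us to drop $u_1$ from the conditioning.

For $s\le1$, apply the same argument with the roles exchanged to
$$Y_s/s=\xi_1+s^{-1}\xi_0+B_s/s,\qquad B_s/s\sim\mathrm N(0,s^{-1}C).$$
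This also shows that $u_0=\hat u_0(s,Y_s)$ almost surely for $s\le1$, where $\hat u_0$ is a Borel map that reads only the source cells. We set $\hat u_0=0$ where no source is displayed.

Assertion 1 follows. By Lemma 3, $Y$ is an admissible solution with the correct endpoint law.

**Step 2: The form of the drift.** Given $u_1=u$ and $Y_s=v$, the position $J_n^1$ has law $\sigma_{Q_n(u)}(v)$. Let $\rho_{s,v}$ be the law of $u_1$ given $Y_s=v$. Then
$$m(s,v)=\int g_u(v)\,\rho_{s,v}(du),\qquad g_u(v)=q(u)+\sum_na_n\sigma_{Q_n(u)}(v).\tag{A.5}$$
The drift vanishes outside the first $d$ coordinates and the target cells. On a target cell of level $n$ it equals $a_np_Q\sigma_Q$, where $p_Q=p_Q(s,v)\in[0,1]$.

From now on, "solution" means a solution with $\mathcal L(V_s)\ll\nu_s$ for all $s$. For such solutions we may use any version of $m$.

**Step 3: Confinement for $s<1$.** Fix $S<1$, and let $V$ be a solution driven by $W$. On target cells $V_0=0$. Consider such a cell of level $n\ge n_0$. While $|V_{s,Q}-W_{s,Q}|\le1$, Lemma 12 bounds its drift by $\epsilon_n<1$. A first-exit argument gives
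$$|V_{s,Q}-W_{s,Q}|\le\epsilon_n\qquad\text{for all }s\le S.\tag{A.6}$$
In particular, $\sum_Q|\log L_Q(s,V_s)|<\infty$, where the sum runs over target cells. Taking $V=Y$ shows that this series converges $\nu_s$-almost everywhere.

Apply Bayes' rule given $u_0$, the first $d$ coordinates of $Y_s$ and its target cells up to a finite level. Then let the level tend to infinity. The likelihoods converge uniformly in $u$ by the summability just proved. The other coordinates carry no information about $u_1$ once $u_0$ is known. Martingale convergence therefore gives
$$\rho_{s,v}(du)\ \propto\ e^{\langle q(u),\,v-q(x)\rangle-s|q(u)|^2/2}\prod_nL_{Q_n(u)}(s,v)\;\pi(du\mid u_0=x),\tag{A.7}$$
where $x=\hat u_0(s,v)$. For $s<1$ we use this version of $\rho_{s,v}$ wherever the series converges.

**Step 4: Pathwise uniqueness for $s\le1$.** Let $V,V'$ be solutions with the same initial value and the same noise. They agree on the source cells, so the same $x$ appears in (A.7) for both. By (A.6), $\Delta_s=V'_s-V_s$ lies in $H_C$.

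For $s\le S$, Lemma 12 applies along the whole segment $v^r=V_s+r\Delta_s$, $0\le r\le1$. Put
$$A=\sup|q|+\sum_{n<n_0}a_n^2+\sum_{n\ge n_0}\epsilon_n<\infty.$$
Uniformly in $u$, $r$ and $s\le S$,
$$|g_u(v^r)|\le A,\qquad|\partial_rg_u(v^r)|\le A|\Delta_s|.$$
The logarithmic derivative in $r$ of the likelihood in (A.7) is $\langle g_u(v^r),\Delta_s\rangle$. Differentiating (A.5) gives
$$\partial_rm(s,v^r)=\int\partial_rg_u(v^r)\,\rho_{s,v^r}(du)+\operatorname{Cov}_{\rho_{s,v^r}}\!\big(g_u(v^r)\big)\,\Delta_s.$$
Consequently
$$|\Delta_s|\le(A+A^2)\int_0^s|\Delta_r|\,dr,\qquad|\Delta_s|\le2As.$$
Grönwall's inequality gives $V=V'$ on $[0,S]$. Letting $S\uparrow1$ and using continuity extends this to $[0,1]$.

**Step 5: Pathwise uniqueness for $s\ge1$.** By Lemma 11 and absolute continuity, $V_1$ displays some point $u^*$. We show that no other point can be displayed later.

For a target cell of level $n$, Itô's formula and (A.3) give
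$$d\Phi_Q(V_s)=a_n\Big(p_Q|\sigma_Q|^2+\tfrac12\big(1-|\sigma_Q|^2\big)\Big)ds+\langle\sigma_Q,dW_s\rangle.$$
The drift is at most $a_n$. Fix $S>1$. Since $|\sigma_Q|\le1$, the martingale $\int_1^s\langle\sigma_Q,dW\rangle$ exceeds $\sqrt n$ somewhere on $[1,S]$ with probability at most $e^{-n/(2S)}$. Almost surely this happens for only finitely many cells.

Using (A.4) at time $1$, we obtain, for all large $n$ and all $s\in[1,S]$,
$$\Phi_{\bar Q_n(u^*)}(V_s)\le\theta_n+1+(s-1)a_n+\sqrt n=sa_n-2\sqrt n+1<sa_n-\sqrt n.$$
If $u\ne u^*$, then $Q_n(u)=\bar Q_n(u^*)$ for infinitely many $n$. Hence $V_s$ does not display $u$.

By Lemma 11, absolute continuity and Fubini's theorem, $V_s$ displays some point for almost every $s\ge1$. That point must be $u^*$. Also by Lemma 11, $\rho_{s,v}$ is the point mass at the displayed point. Therefore
$$dV_s=g_{u^*}(V_s)\,ds+dW_s,\qquad s\ge1.$$
This equation splits into finite-dimensional equations with globally Lipschitz drifts. Since $V_1=V_1'$, both solutions have the same $u^*$, and they coincide for all $s$.

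**Step 6: Conclusion.** By the Yamada–Watanabe theorem (see Kurtz, 2014), weak existence and pathwise uniqueness imply strong existence and uniqueness in law. Its proof couples two solutions without changing their individual laws, so it applies to our class. The construction is symmetric in source and target, so the same conclusions hold backwards. ∎

## A.6 Proof of Theorem 8

Let $m_k(s,v)=\mathbb E[P_k\xi_1\mid P_kY_s=P_kv]$, and let $V^k$ correspond to $X^k$. A finite-dimensional SDE with bounded Borel drift and additive Brownian noise has a unique strong solution (Veretennikov, 1981), so $V^k$ is well defined. Replacing an integrable drift by its conditional expectation given the current state yields an SDE having a weak solution with the original marginals (Brunick and Shreve, 2013). Hence $V_s^k$ has the law of $P_kY_s$.

Let $\mathcal C$ be the closed convex hull of the range of $\mathsf E_1$, which is compact. All the drifts $m_k$ take values in the relatively compact set $\bigcup_kP_k\mathcal C$. Moreover, $P_k(V_0+W)\to V_0+W$ locally uniformly. Thus the laws of $V^k$ are tight in $C([0,\infty);H)$.

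Let $(V',V,W)$ be a subsequential limit in law of $(V^k,V,W)$. Then $V'_0=V_0$, $V'_s\sim\nu_s$, and $W$ is a Wiener process in the joint filtration.

By martingale convergence, $m_k(s,Y_s)\to m(s,Y_s)$ in $L^1(\Omega;H)$. For every bounded continuous $\tilde m:[0,S]\times H\to H$, it follows that
$$\begin{aligned}
\mathbb E\sup_{s\le S}\Big\|V'_s-V_0-W_s-\int_0^s\tilde m(r,V'_r)\,dr\Big\|_H
&\le\liminf_k\int_0^S\mathbb E\|(m_k-\tilde m)(r,P_kY_r)\|_H\,dr\\
&=\int_0^S\mathbb E\|(m-\tilde m)(r,Y_r)\|_H\,dr.
\end{aligned}$$
Letting $\tilde m\to m$ in $L^1(\nu_r(dv)\,dr;H)$ shows that $V'$ solves (2.2). Theorem 7 gives $V'=V$. Hence $X^k\to X$ in probability, uniformly on $[0,T]$ for each $T<1$.

Finally, the drifts of $X^k$ and $X$ at time $t$ have expected $H$-norm at most
$$\mathbb E\|\xi_1-\xi_0\|_H+\sqrt{t/(1-t)}\;\mathbb E\|z\|_H.$$
This bound is integrable on $(0,1)$ and independent of $k$. Since $P_k\widetilde W\to\widetilde W$ uniformly, the convergence extends to $[0,1]$. ∎

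## A.7 Proof of Corollary 9

By translating $u_0$, we may assume that $\mathcal G(u_1)$ is centred. Take an orthonormal basis of the Cameron–Martin space of $\Gamma$ that diagonalises its covariance. Let $g_n(u_1)$ and $y_n(u_0)$ be the corresponding coordinates of $\mathcal G(u_1)$ and $u_0$.

The $g_n$ are centred and orthogonal in $L^2(\pi_1)$, with variances $r_n$. The $y_n$ are centred and orthogonal in $L^2(\pi_0)$, with variances $1+r_n$.

The Cameron–Martin formula gives (3.2) with $k=\sum_ny_n\otimes g_n$. This series converges in $L^2$ because $\sum_nr_n<\infty$. The singular values of $K$ are therefore $\sqrt{r_n(1+r_n)}$, and Theorem 5 gives both claims. ∎
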